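# THE ORACLE PROPERTY FOR COX'S PROPORTIONAL HAZARDS MODEL WITH UNBOUNDED RELATIVE RISKS

Claude

*Autonomous unpublished manuscript*

Fan and Li (2002) established the oracle property of penalized partial likelihood for a fixed coefficient vector $\beta_0$. Its high-dimensional extensions involve constants that deteriorate as $\|\beta_0\|$ grows. Here the property is proved, for independent subjects with sub-exponential covariates, without bounding the relative risks, the cumulative baseline hazard or the length of follow-up. The sample size $n$ is replaced by an effective sample size $n_*$. With $d$ covariates, $s$ of them relevant, we require $s^2\log^{12}(nd)=o(n_*)$, nonzero coefficients above a multiple of $\{\log(nd)/n_*\}^{1/2}$, and an eigenvalue condition that lets the information degenerate along $\beta_0$. That condition is verified, with $n_*\asymp\min(n,n^2/\|\beta_0\|)$ for $\|\beta_0\|\ge1$, for a class of designs. The class includes well-conditioned Gaussian covariates with independent censoring and a nonvanishing event rate, for which the limiting covariance as $\|\beta_0\|\to\infty$ is also computed. In this class, in fixed dimension and with the nonzero coefficients bounded away from zero, the oracle property persists for $\|\beta_0\|=o(n^2/\log^{12}n)$. Conversely, for uncensored standard Gaussian designs, no procedure selects consistently over all baseline hazards once $\|\beta_0\|$ is of order $n^2$.

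*Key words and phrases.* Cox's regression model, effective sample size, oracle property, partial likelihood, SCAD, strong signals.

**1. Introduction.** When many risk factors act together, the hazards of two subjects can differ by a very large factor, even if no single effect is large. The theory of variable selection for Cox's model says little about this situation. Theorem 3.2 of Fan and Li (2002) shows that a local maximizer of the SCAD-penalized partial likelihood is sparse and is as efficient as the estimator based on the true submodel. The dimension and $\beta_0$ are fixed there. Following Andersen and Gill (1982), the cumulative baseline hazard is finite, and the mean relative risk $s^{(0)}(\beta_0,t)$ of the population at risk is bounded above and away from zero.

Later work allows the dimension to grow. Bradic, Fan and Jiang (2011) proved a strong oracle property in nonpolynomial dimension. They keep the bounds on $s^{(0)}$ and require the information for the relevant coefficients to be well conditioned. Huang, Sun, Ying, Yu and Zhang (2013) bounded the error of the LASSO in terms of restricted eigenvalues and related factors of the Hessian. Fan, Gong and Sun (2021) obtained the strong oracle property for a computable estimator. They need sparse eigenvalues bounded below, and their verification of this involves the cumulative baseline hazard and constants depending on $\beta_0$. Among recent papers, Nishiyama (2026) works on a finite interval with the Andersen–Gill information, and Fan, Gao, Li and Lv (2026) restrict the overall signal strength.

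These conditions fail in simple cases. Take the Gaussian design simulated by Fan and Li, and let the number $s$ of nonzero coefficients grow while their sizes stay fixed. Then $s^{(0)}(\beta_0,t)$ varies over time by a factor exponential in $s$, and the smallest eigenvalue of the information per subject is $O(1/s)$.

We prove an oracle theorem whose constants do not involve $\beta_0$ or the baseline hazard. It covers this example when $s^2\log^{12}(nd)=o(n)$, and it covers far stronger signals. For the designs of Section 3.3, the effective sample size is of order $n$ until $\|\beta_0\|$ reaches $n$, and of order $n^2/\|\beta_0\|$ afterwards. A lower bound for Gaussian designs shows that no method avoids this loss when the baseline hazard is unrestricted. We know of no earlier oracle theorem or information formula for Cox's model in these ranges.

Several ideas are borrowed. Treating the length and the direction of a large coefficient vector separately is familiar from logistic regression [Kuchelmeister and van de Geer (2024), Hsu and Mazumdar (2024), Chardon, Lerasle and Mourtada (2024)]. The comparison of nearby Hessians follows Bach (2010) and Huang et al. (2013). The passage from the oracle estimator to local and global maximizers follows Bradic, Fan and Jiang (2011) and Zhang and Zhang (2012). What is different here is that averages over risk sets are never replaced by their limits, which can be poor approximations when a few subjects carry most of the risk. Instead, we bound the influence of each subject on the whole partial likelihood, uniformly in $\beta_0$.

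The results have limits. Our tail condition is not implied by the moment condition of Fan and Li, and the powers of the logarithm are not optimized. An efficient algorithm is justified only for part of the range of $\beta_0$. Frailty models are not treated.

Section 2 sets up the penalized criterion. Section 3 states the results, and Section 4 works through two examples. All proofs are in Section 5.

**2. Variable selection via penalized partial likelihood.** There are $n$ independent subjects. Subject $i$ has a left-continuous adapted covariate process $x_i(t)\in\mathbb R^d$, a predictable at-risk indicator $Y_i(t)$, and a counting process with at most one jump and with intensity
$$Y_i(t)h_0(t)\exp\{\beta_0^Tx_i(t)\},\qquad 0\le t<\infty .$$
The function $h_0$ is locally integrable, and $H_0(t)=\int_0^th_0$. All of these objects may depend on $n$. Write $S$ for the support of $\beta_0$, and put
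$$s=|S|\ge1,\qquad \beta_{\min}=\min_{j\in S}|\beta_{0j}|,\qquad L=\log(nd).$$
The Euclidean norm is $\|\cdot\|$, and $\mathbb R^S$ denotes the vectors supported in $S$.

Let $t_1<t_2<\cdots$ be the observed failure times. At $t_k$, let $(k)$ be the subject who fails, $\mathcal R_k$ the risk set, and $x_{ki}=x_i(t_k)$. The log partial likelihood and its penalized version are
$$\ell(\beta)=\sum_k\Big\{\beta^Tx_{k(k)}-\log\sum_{i\in\mathcal R_k}e^{\beta^Tx_{ki}}\Big\},\qquad Q(\beta)=\ell(\beta)-\nu\sum_{j=1}^dp_\lambda(|\beta_j|).\tag{2.1}$$
Fan and Li take $\nu=n$. We assume that $p_\lambda$ is nondecreasing, that $p_\lambda(0)=0$, and that for a fixed $a\ge1$,
$$p_\lambda(t)\ge\lambda t/2\ \text{ on }[0,\lambda],\qquad p_\lambda(t)=p_\lambda(a\lambda)\le a\lambda^2\ \text{ on }[a\lambda,\infty).\tag{2.2}$$
This covers SCAD, the hard thresholding penalty, the minimax concave penalty with parameter $a\ge1$, and the best subset penalty $\lambda^2 1(t>0)$.

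The oracle estimator $\hat\beta^o$ is the maximizer of $\ell$ over $\mathbb R^S$. Put $U(\beta)=\nabla\ell(\beta)$ and $\hat I(\beta)=-\nabla^2\ell(\beta)$.

**3. Proportional hazards models with unbounded relative risks.**

3.1. *Effective sample size.* Given the past and a failure at $t_k$, subject $i\in\mathcal R_k$ is the one who fails with probability
$$q_{ki}=e^{\beta_0^Tx_{ki}}\Big/\sum_{l\in\mathcal R_k}e^{\beta_0^Tx_{kl}}.$$
Set $q_{ki}=0$ outside $\mathcal R_k$. Define
$$n_*=E\sum_k(1-q_{k(k)}),\qquad \mathcal I=E\hat I(\beta_0).\tag{3.1}$$
Thus $n_*\le n$, and a failure counts only to the extent that the identity of the failing subject was uncertain. The matrix $\mathcal I$ is the exact expected information of the sample.

Errors along $\beta_0$ will be measured on a relative scale, by the norm
$$\|u\|_*^2=\min_{\theta\in\mathbb R}\{\theta^2+\|u-\theta\beta_0\|^2\}.\tag{3.2}$$
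The minimizer is $\theta(u)=\beta_0^Tu/(1+\|\beta_0\|^2)$. Put $v(u)=u-\theta(u)\beta_0$. Both maps are linear. Note that $\|u\|_*\le\|u\|$ and $\|\beta_0\|_*\le1$.

3.2. *Oracle properties.* Below, $B\ge1$ is a constant and $D=D_n$ is an integer.

CONDITIONS.

I. $E\exp\{\sup_t|v^Tx_i(t)|/B\}\le2$ for every $i$ and every unit vector $v$.

II. $u^T\mathcal Iu\ge n_*\|u\|_*^2/B$ for all $u$, and $\max_j\mathcal I_{jj}\le Bn_*$.

III. $s\le D$ and $D^2L^{12}=o(n_*)$.

Condition II allows $\mathcal I/n_*$ to have an eigenvalue as small as a multiple of $(1+\|\beta_0\|^2)^{-1}$. It is verified in Section 3.3.

THEOREM 3.1. *Assume Conditions I–III. With probability tending to 1, $\hat\beta^o$ exists, is unique, and satisfies*
$$\|v(\hat\beta^o-\beta_0)\|_\infty\le\zeta,\qquad \|U(\hat\beta^o)\|_\infty\le n_*\zeta,\qquad \zeta=K_1(L/n_*)^{1/2},\tag{3.3}$$
*where $K_1$ depends only on $B$. Moreover, $\|\hat\beta^o-\beta_0\|_*=O_P\{(s/n_*)^{1/2}\}$.*

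THEOREM 3.2 (Oracle property). *Assume (2.2) and Conditions I–III. Let $A$ be a sufficiently large constant, depending only on $a$ and $B$, and suppose that*
$$\nu\ge n_*,\qquad \lambda\ge A(L/n_*)^{1/2},\qquad \beta_{\min}\ge A\lambda .\tag{3.4}$$

(i) (*Sparsity*) *With probability tending to 1, $\hat\beta^o$ has support exactly $S$ and is a strict local maximizer of $Q$ on $\mathbb R^d$.*

(ii) (*Identification*) *If also $\nu\le Bn_*$ and $\lambda\le L/\sqrt{n_*}$, then with probability tending to 1, $\hat\beta^o$ is the unique maximizer of $Q$ among all vectors with at most $D$ nonzero components.*

(iii) (*Asymptotic normality*) *For every nonrandom sequence of nonzero vectors $\alpha\in\mathbb R^s$,*
$$\frac{\alpha^T(\hat\beta^o_S-\beta_{0S})}{(\alpha^T\mathcal I_{SS}^{-1}\alpha)^{1/2}}\to N(0,1)$$
*in distribution. The same holds with $\hat I(\hat\beta^o)_{SS}$ in place of $\mathcal I_{SS}$.*

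Part (i) always admits the original weight $\nu=n$, and part (ii) admits it when $n_*\asymp n$. For the best subset penalty only the product $\nu\lambda^2$ matters. A charge of $A^2L$ per variable therefore works without knowledge of $n_*$, provided $\beta_{\min}\ge A^2(L/n_*)^{1/2}$.

Suppose that the model is fixed and satisfies Conditions A–D of Fan and Li as well as Condition I. Then $\hat I(\beta_0)/n$ tends to their matrix $I(\beta_0)$ and $\max_{k,i}q_{ki}\to0$, both in probability. Hence $n_*\asymp n$. Fatou's lemma and the bound $\mathcal I_{jj}\le\sum_iE\sup_tx_{ij}(t)^2$ give Condition II, and Lemma 5.2 gives $\mathcal I/n\to I(\beta_0)$. Their conclusion is thus recovered for the penalties (2.2) and the tuning (3.4).

3.3. *Evaluation of the information.* Now let the subjects be identically distributed, with a time-independent covariate $x$. Let the survival time $T$ and the censoring time $C\le\infty$ be independent given $x$, and let $Y(t)=1\{\min(T,C)\ge t\}$. Put
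$$\eta=\beta_0^Tx,\qquad R=\|\beta_0\|,\qquad n_0=\min(n,n^2/R).$$

CONDITION IV. $R\ge1$, and $\eta$ has a density $f\le B/R$. There is an interval of length $R/B$ such that, whenever $\eta$ lies in it,
$$f(\eta)\ge\frac1{BR},\qquad P\{H_0(C)e^\eta\ge1\mid x\}\ge\frac1B,\qquad \operatorname{var}(v^Tx\mid\eta)\ge\frac{\|v\|^2}B\ \text{ for all }v\perp\beta_0 .$$

The censoring may depend on all of the covariates.

THEOREM 3.3. (i) *Under Conditions I and IV, $n_*\asymp n_0$, and Condition II holds with a larger constant. All constants depend only on $B$.*

(ii) *Let $x\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ bounded away from 0 and $\infty$. Let $C$ be independent of $x$, and let the probability of observing a failure be bounded away from 0. Then Conditions I and IV hold whenever $R\ge1$. If $R\to\infty$, then*
$$n_*\sim\int_{-\infty}^\infty\frac{m(y)^2}{1+m(y)}\,dy,\qquad m(y)=nf(y)P\{H_0(C)>e^{-y}\},\tag{3.5}$$
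*and, with a scalar $o(1)$ term,*
$$\mathcal I_{SS}^{-1}=\frac1{n_*}\Big[\Sigma_{SS}^{-1}+\Big\{\frac6{\pi^2}+o(1)\Big\}\beta_{0S}\beta_{0S}^T\Big].\tag{3.6}$$

Formula (3.5) has a heuristic reading, which the proof does not use. When $H_0(t)=e^{-y}$, the relative risks of the subjects at risk resemble the jumps of a gamma process of intensity $m=m(y)$. The weights $q_{ki}$ are then Poisson–Dirichlet [Kingman (1975)], and two draws from them differ with probability $m/(1+m)$. Gamma processes arise in the related ranking model of Caron and Teh (2012).

3.4. *Lower bounds.* The next result applies to every selection procedure, including those that use the actual failure times. Let $e_j$ be the coordinate vectors.

THEOREM 3.4. *Let $x$ be standard normal in $\mathbb R^d$, with no censoring. Let $R\ge b>0$ and $n_0=\min(n,n^2/R)$. For a possibly randomized estimator $\hat S$ and a set $\Theta$, let $\mathcal E(\Theta)$ be the supremum of $P(\hat S\ne S)$ over $\beta_0\in\Theta$ and over all $h_0$ with $H_0(\infty)=\infty$.*

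(i) *If $d\ge2$ and $\Theta=\{Re_1,\ Re_1+be_2\}$, then*
$$\mathcal E(\Theta)\ge\tfrac14\exp\{-n_0(e^{b^2}-1)\}.$$

(ii) *If $d\ge3$ and $\Theta=\{Re_1+be_j:2\le j\le d\}$, then*
$$\mathcal E(\Theta)\ge1-\frac{n_0(e^{2b^2}-1)+\log2}{\log(d-1)}.$$

Fix $d$ and $b$. By (i), uniformly consistent selection is impossible unless $R=o(n^2)$. By Theorems 3.2 and 3.3, the full oracle property holds when $1\le R=o(n^2/\log^{12}n)$. The exponent 2 is therefore exact.

By (ii), when $d\to\infty$ and $\log d\le n_0$, coefficients equal to a small multiple of $(\log d/n_0)^{1/2}$ cannot be located. So the signal requirement in (3.4) has the best possible order in this setting whenever $d$ is at least a positive power of $n$.

3.5. *Computation and standard errors.* We use the multistage convex relaxation of Zhang (2013). Start from $J=\varnothing$ and repeat
$$b\in\arg\max_\beta\Big\{\ell(\beta)-\nu\lambda\sum_{j\notin J}|\beta_j|\Big\},\qquad J\leftarrow\{j:|b_j|>A\lambda/4\}.\tag{3.7}$$

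THEOREM 3.5. *Under the assumptions of Theorem 3.2(ii), suppose also that $\|\beta_0\|_1^2\le D$. With probability tending to 1, the maximizers in (3.7) exist, and the iteration reaches $\hat\beta^o$ within $3+\log_2D$ steps and stays there.*

By Theorem 3.2(iii), the usual standard errors from the observed information of the selected model remain valid. They need no estimate of $n_*$.

**4. Examples.** Both examples are analytic consequences of Section 3.

EXAMPLE 1. In the first simulation of Fan and Li, $x$ is normal with covariances $0.5^{|i-j|}$ and $h_0=1$. The censoring time is exponential with mean $c_0e^\eta$, where $1\le c_0\le3$. Keep their nonzero coefficients between 0.6 and 1, but let $s\to\infty$, so that $R\asymp\sqrt s$.

Then $s^{(0)}(\beta_0,0)=Ee^\eta$ grows exponentially in $s$, while $s^{(0)}(\beta_0,1)\le1$. Since $H_0(T)e^\eta$ is standard exponential,
$$\beta_0^T\mathcal I\beta_0\le E\sum_k\sum_iq_{ki}\{\eta_i+\log H_0(t_k)\}^2\le nE\log^2\{H_0(T)e^\eta\}=O(n).$$
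Thus $\mathcal I/n$ has an eigenvalue of order at most $1/s$.

Nevertheless, Condition IV holds on a subinterval of $[0,R]$, where $P(Ce^\eta\ge1\mid x)\ge e^{-1}$. Hence $n_*\asymp n$. Take $\nu=n$ and $\lambda$ a large multiple of $(L/n)^{1/2}$. Theorem 3.2 applies if $s^2L^{12}=o(n)$, and Theorem 3.5 applies if $s^4L^{12}=o(n)$.

EXAMPLE 2. In Theorem 3.3(ii), remove the censoring and let $\sigma^2=\beta_0^T\Sigma\beta_0\to\infty$. Then (3.5) gives
$$n_*\sim n\quad\text{if }\sigma/n\to0,\qquad n_*\sim\frac{n^2}{2\sqrt\pi\,\sigma}\quad\text{if }\sigma/n\to\infty .$$
For fixed $s$ and under Condition III, the angle between $\hat\beta^o$ and $\beta_0$ is $O_P\{1/(\sigma\sqrt{n_*})\}$. This is $O_P(n^{-3/2})$ when $\sigma\asymp n$.

**5. Proofs.** The letters $K$ and $c$ denote positive constants that may change from line to line, and $n$ is large. A bound holds *with overwhelming probability* (w.o.p.) if, for every $M$, its constants can be chosen so that it fails with probability at most $(nd)^{-M}$. Polynomially many such bounds can be used together.

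We use the following standard results.

* The Efron–Stein inequality: if $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th, then $\operatorname{var}Z\le\sum_iE(Z-Z_i)^2$.
* Freedman's (1975) inequality: a martingale sum $Z$ with increments bounded by $b$ and total conditional variance $V$ satisfies $P(|Z|\ge y,\ V\le w)\le2\exp\{-y^2/(2w+2by)\}$.
* The martingale central limit theorem: if the total conditional variance tends to 1 in probability and the conditional Lindeberg condition holds, the sum tends to $N(0,1)$ [Hall and Heyde (1980), Section 3.2].

The first lemma adapts a quantile argument in Boucheron, Lugosi and Massart (2013, Section 3.6).

LEMMA 5.1. *Let $Z,Z_1,\dots,Z_n$ be as in the Efron–Stein inequality, and let $m$ be a median of $Z$. If $\rho>0$ and $P\{\sum_i(Z-Z_i)^2>\rho^2\}\le\varepsilon$, then for all integers $j\ge0$,*
$$P(|Z-m|\ge4j\rho)\le2\cdot4^{-j}+6n\varepsilon .$$

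PROOF. For $y\ge m+\rho$, let $\phi$ be the projection onto $[y,y+3\rho]$. Since $P(Z\le y)\ge1/2$,
$$\operatorname{var}\phi(Z)\ge\tfrac92\rho^2P(Z\ge y+3\rho).$$
If $\sum_i(Z-Z_i)^2\le\rho^2$ and $Z<y-\rho$, all the differences $\phi(Z)-\phi(Z_i)$ vanish. The Efron–Stein inequality therefore gives
$$\operatorname{var}\phi(Z)\le\rho^2P(Z\ge y-\rho)+9\rho^2n\varepsilon.$$
Thus $P_j=P(Z\ge m+4j\rho)$ satisfies $P_{j+1}\le P_j/4+2n\varepsilon$. Iterate, and repeat the argument for $-Z$. □

The following identity is what makes the estimates uniform in $\beta_0$. For $i\in\mathcal R_k$, the number $u^Tx_{ki}$ differs from
$$g_{ki}(u)=\theta(u)\log q_{ki}+v(u)^Tx_{ki}\tag{5.1}$$
by a quantity free of $i$. Moreover, any probability vector $q$ on at most $n$ points satisfies
$$\sum_iq_i\log(1/q_i)\le\log n,\qquad\sum_iq_i\log^2(1/q_i)\le K\log^2n.\tag{5.2}$$
The second bound follows by splitting the sum at $q_i=n^{-2}$.

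LEMMA 5.2. *Assume Conditions I and III. Let $w,w'$ be nonrandom vectors with bounded $\|\cdot\|_*$ norms. Then $w^T\mathcal Iw\le KL^2n_*$, and w.o.p.*
$$|w^T\{\hat I(\beta_0)-\mathcal I\}w'|\le KL^4\sqrt{n_*},\tag{5.3}$$
$$|w^TU(\beta_0)|\le K\{(w^T\mathcal Iw+n_*)L\}^{1/2}.\tag{5.4}$$
*If $w^T\mathcal Iw=n_*$, then $w^TU(\beta_0)/\sqrt{n_*}\to N(0,1)$.*

PROOF. By scaling, we may take the norms to be at most 1 when proving the bounds. Let $\mathcal G_{k-1}$ be the $\sigma$-field of events strictly before $t_k$. The $q_{ki}$ and $x_{ki}$ are $\mathcal G_{k-1}$-measurable, and $P\{(k)=i\mid\mathcal G_{k-1}\}=q_{ki}$ [Brémaud (1981), Chapter II]. Terms after the last failure are set to zero.

*Step 1: the influence of one subject.* Put
$$W=\sum_k(1-q_{k(k)}),\qquad c_i=\sum_k|1\{(k)=i\}-q_{ki}|.$$
Then $EW=n_*$ and $\sum_ic_i=2W$. Since $1-q(1-e^{-1})\le e^{-q/2}$, the exponentials of the partial sums of $q_{ki}/2-1\{(k)=i\}$ form a supermartingale. Each subject fails at most once, so $E\exp(\sum_kq_{ki}/2)\le e$. Hence $\max_ic_i\le KL$ w.o.p.

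Let $W_i$ be $W$ computed without subject $i$. The deletion removes the failure of $i$, if there is one. At any other failure it raises $q_{k(k)}$ by $q_{k(k)}q_{ki}/(1-q_{ki})\le q_{ki}$. Thus $0\le W-W_i\le c_i$.

Apply Lemma 5.1 to $\min(W,4n_*)$ and $\min(W_i,4n_*)$. When $\max_ic_i\le KL$, their differences vanish unless $W\le5n_*$. So the sum of their squares is at most $KLn_*$ w.o.p. By Markov's inequality there is a median at most $2n_*$. Since $L^{3/2}\sqrt{n_*}=o(n_*)$, we get $W\le4n_*$ w.o.p. Consequently, w.o.p.,
$$\sum_ic_i^2\le KLn_* .\tag{5.5}$$

*Step 2: the information.* By polarization it suffices to take $w'=w$. Put $g_{ki}=g_{ki}(w)$ and $X=\max_i\sup_t|v(w)^Tx_i(t)|$. Condition I gives $X\le KL$ w.o.p. and $EX^8\le KL^8$. Let
$$Z=w^T\hat I(\beta_0)w=\sum_k\operatorname{var}_{q_k}(g_k),$$
and let $Z_i$ be $w^T\hat I(\beta_0)w$ computed without subject $i$.

Fix $k$ and $i$ with $\varepsilon=q_{ki}\in(0,1)$. Let $q'$ be $q_k$ conditioned to avoid $i$. Then
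$$\operatorname{var}_{q_k}(g_k)=(1-\varepsilon)\operatorname{var}_{q'}(g_k)+\varepsilon(1-\varepsilon)(g_{ki}-E_{q'}g_k)^2 .$$
By (5.1), and (5.2) applied to $q'$,
$$\operatorname{var}_{q'}(g_k)\le K(L+X)^2,\qquad|g_{ki}-E_{q'}g_k|\le\Big|\log\frac\varepsilon{1-\varepsilon}\Big|+L+2X .$$
Splitting at $\min(\varepsilon,1-\varepsilon)=n^{-4}$ shows that
$$\varepsilon(1-\varepsilon)\log^2\frac{\varepsilon}{1-\varepsilon}\le KL^2\min(\varepsilon,1-\varepsilon)+Kn^{-3}.$$
It follows that
$$|\operatorname{var}_{q_k}(g_k)-\operatorname{var}_{q'}(g_k)|\le K(L+X)^2\varepsilon+Kn^{-3},$$
$$\operatorname{var}_{q_k}(g_k)\le K(L+X)^2(1-\varepsilon)+Kn^{-3}.$$
The first bound is trivial for $\varepsilon=0$, and the second for $\varepsilon=1$. Use the first when $(k)\ne i$ and the second when $(k)=i$. This gives
$$|Z-Z_i|\le K(L+X)^2c_i+Kn^{-2},\qquad Z\le K(L+X)^2W+Kn^{-2}.\tag{5.6}$$

By (5.5), $\sum_i(Z-Z_i)^2\le KL^5n_*$ w.o.p. The same bound holds in expectation, by the Cauchy–Schwarz inequality on the exceptional event and $c_i\le n$. So the mean and the median of $Z$ differ by at most $(\operatorname{var}Z)^{1/2}\le KL^{5/2}\sqrt{n_*}$. Lemma 5.1, with $j$ of order $L$, proves (5.3). Combining (5.3) with the second part of (5.6) gives $w^T\mathcal Iw\le KL^2n_*$.

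*Step 3: the score.* We have $w^TU(\beta_0)=\sum_k\xi_k$, where $\xi_k=g_{k(k)}-E_{q_k}g_k$. These are martingale differences with total conditional variance $Z$. Consider the $\mathcal G_{k-1}$-measurable event $\max_i|v(w)^Tx_{ki}|\le KL$. On it, $|\xi_k|\le\log(1/q_{k(k)})+KL$, and so
$$E(e^{|\xi_k|/2}\mid\mathcal G_{k-1})\le e^{KL}\sum_iq_{ki}^{1/2}\le e^{(K+1)L}.$$
Given $M$, we can therefore choose $K'$ such that, on this event,
$$E\{(1+\xi_k^2)1(|\xi_k|>K'L)\mid\mathcal G_{k-1}\}\le(nd)^{-M-2}.\tag{5.7}$$
Truncating the $\xi_k$ at $K'L$ and recentering thus changes their sum by at most 1, w.o.p. It does not increase the conditional variances. By (5.3), $Z\le w^T\mathcal Iw+n_*$ w.o.p. Freedman's inequality now gives (5.4), because $L^2\le(n_*L)^{1/2}$.

Finally, (5.3) and (5.7) supply the two hypotheses of the martingale central limit theorem. □

Define
$$|u|_1=|\theta(u)|+\|v(u)\|_1,$$
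$$\mathcal B=\{\beta:|\beta-\beta_0|_1\le L^{-2}\},\qquad\mathcal C=\{u:|u|_1\le8\sqrt D\,\|u\|_*\}.$$
The cone $\mathcal C$ contains every $u$ with at most $D$ nonzero components outside $S$.

LEMMA 5.3. *Assume Conditions I–III. W.o.p., uniformly over $\beta\in\mathcal B$ and $u\in\mathcal C$,*
$$u^T\hat I(\beta)u=\{1+o(1)\}u^T\mathcal Iu .\tag{5.8}$$
*For each nonrandom $w$ with bounded $\|w\|_*$, w.o.p., for all $\beta_0+\Delta\in\mathcal B$,*
$$|w^T\{U(\beta_0+\Delta)-U(\beta_0)+\mathcal I\Delta\}|\le K\{L^4\sqrt{n_*}\,|\Delta|_1+L\,\Delta^T\hat I(\beta_0)\Delta+1\}.\tag{5.9}$$

PROOF. Take $\|w\|_*\le1$. By Condition I, w.o.p., for all $k$, $i\in\mathcal R_k$ and $u$,
$$|g_{ki}(u)|\le|u|_1\{\log(1/q_{ki})+KL\},\qquad|g_{ki}(w)|\le\log(1/q_{ki})+KL .$$
At $\beta=\beta_0+\Delta\in\mathcal B$, the probabilities on $\mathcal R_k$ are proportional to the weights $q_{ki}\exp g_{ki}(\Delta)$. Trim $\mathcal R_k$ by discarding the subjects with $q_{ki}<n^{-10}$. Mark quantities computed from the trimmed risk sets with a tilde.

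For a retained subject, $|g_{ki}(\Delta)|\le K/L$. So the retained weights sum to at least $1/2$. A discarded subject has weight at most $Kq_{ki}^{0.9}$, and
$$\sum_{i\in\mathcal R_k:\ q_{ki}<n^{-10}}q_{ki}^{0.9}\{\log(1/q_{ki})+KL\}^2\le KL^2n^{-7}.$$
Hence trimming changes the means and covariances of functions bounded by $\log(1/q_{ki})+KL$ by $O(n^{-2})$, uniformly on $\mathcal B$. Summing over $k$, it changes $w^TU(\beta)$ by $O(n^{-1})$, $w^T\hat I(\beta)u$ by $O(|u|_1/n)$, and $u^T\hat I(\beta)u$ by $O(|u|_1^2/n)$.

The trimmed probabilities at $\beta$ and at $\beta_0$ have ratios $1+O(1/L)$. Since a variance is the minimum over $c$ of $E(g-c)^2$,
$$u^T\tilde I(\beta)u=\{1+O(1/L)\}u^T\tilde I(\beta_0)u.\tag{5.10}$$
Write $u=\theta(u)\beta_0+\sum_jv_j(u)e_j$, and apply (5.3) to all pairs from $\beta_0,e_1,\dots,e_d$. This yields
$$|u^T\{\hat I(\beta_0)-\mathcal I\}u|\le KL^4\sqrt{n_*}\,|u|_1^2.$$
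On $\mathcal C$ the right side is $o(u^T\mathcal Iu)$, by Conditions II and III. This proves (5.8).

The second derivative of $\tau\mapsto w^T\tilde U(\beta_0+\tau\Delta)$ is minus a sum of mixed third central moments. Each involves $g_k(w)$ once and $g_k(\Delta)$ twice. On the trimmed sets $|g_{ki}(w)|\le KL$. By (5.10), the derivative is therefore at most $KL\,\Delta^T\tilde I(\beta_0)\Delta$ in absolute value for $0\le\tau\le1$. Taylor's formula, the trimming bounds, and (5.3) for the pairs $(w,\beta_0)$ and $(w,e_j)$ give (5.9). □

Put $\kappa=1/(4B)$. By (5.8) and Condition II, whenever $b,b+u\in\mathcal B$ and $u\in\mathcal C$,
$$\ell(b+u)\le\ell(b)+u^TU(b)-\kappa n_*\|u\|_*^2 .\tag{5.11}$$

PROOF OF THEOREM 3.1. Apply Lemma 5.2 to $\beta_0$ and the $e_j$. W.o.p., for all $u\in\mathbb R^S$,
$$|u^TU(\beta_0)|\le KL^{3/2}\sqrt{n_*}\,|u|_1\le KL^{3/2}\sqrt{sn_*}\,\|u\|_* .$$
Consider the sphere in $\mathbb R^S$ on which $\|u\|_*$ is a large multiple of $L^{3/2}(s/n_*)^{1/2}$. On it $|u|_1=o(L^{-2})$, and (5.11) gives $\ell(\beta_0+u)<\ell(\beta_0)$. By concavity, the maximum over $\mathbb R^S$ is attained inside the sphere. It is unique by (5.8).

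Put $\Delta=\hat\beta^o-\beta_0$. Since $\Delta^TU(\hat\beta^o)=0$, integrating (5.8) along the segment from $\beta_0$ to $\hat\beta^o$ gives the second of the bounds
$$|\Delta|_1\le\frac{KsL^{3/2}}{\sqrt{n_*}},\qquad\max\{\Delta^T\mathcal I\Delta,\ \Delta^T\hat I(\beta_0)\Delta\}\le2\Delta^TU(\beta_0)\le KsL^3.\tag{5.12}$$
By the Cauchy–Schwarz inequality, $\Delta^T\mathcal I\Delta\le4U_S(\beta_0)^T\mathcal I_{SS}^{-1}U_S(\beta_0)$. The right side has mean $4s$. Condition II now gives the stated $O_P$ rate.

Let $w$ be nonrandom with $w^T\mathcal Iw\le Bn_*$, so that $\|w\|_*\le B$. From (5.9), (5.12) and Condition III, w.o.p.,
$$w^TU(\hat\beta^o)=w^TU(\beta_0)-w^T\mathcal I\Delta+O(sL^6),\qquad sL^6=o(\sqrt{n_*}).\tag{5.13}$$

For $j\notin S$, let $w$ be $e_j$ minus its projection on $\mathbb R^S$ in the inner product defined by $\mathcal I$. Then $w^T\mathcal Iw\le\mathcal I_{jj}\le Bn_*$ and $w^T\mathcal I\Delta=0$. Also $w^TU(\hat\beta^o)=U_j(\hat\beta^o)$, because $U_S(\hat\beta^o)=0$. So (5.4) and (5.13) give the second bound in (3.3).

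For $j\in S$, choose $w\in\mathbb R^S$ such that $w^T\mathcal Iu=n_*v_j(u)$ for all $u\in\mathbb R^S$. Then $w^T\mathcal Iw\le n_*\|w\|_*$, and Condition II implies $w^T\mathcal Iw\le Bn_*$. The left side of (5.13) vanishes, so $n_*v_j(\Delta)=w^TU(\beta_0)+o(\sqrt{n_*})$. Now (5.4) gives the first bound in (3.3), since $v_j(\Delta)=0$ off $S$. □

PROOF OF THEOREM 3.2. Choose $A$ so large that
$$\kappa A>K_1,\qquad A\ge4a,\qquad\kappa A^2>16aB,\qquad\kappa A\ge16B .$$
Then $\zeta<\kappa\lambda\le\lambda/4$. Work on the event where (3.3), (5.8) and (5.12) hold. Since $\theta(\Delta)=o(1)$,
$$|\hat\beta^o_j|\ge\tfrac34|\beta_{0j}|>a\lambda,\qquad j\in S.\tag{5.14}$$

(i) For $b$ near $\hat\beta^o$, the penalty on $S$ is constant. Concavity of $\ell$ and (2.2) give
$$Q(b)-Q(\hat\beta^o)\le\sum_{j\notin S}(n_*\zeta-\nu\lambda/2)|b_j| .$$
This is negative unless $b\in\mathbb R^S$. In that case, use the uniqueness of $\hat\beta^o$.

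(ii) Put $r=1/(16L^2\sqrt D)$. If $u\in\mathcal C$ and $\|u\|_*\le r$, then $\hat\beta^o+u\in\mathcal B$. Let $b\ne\hat\beta^o$ have at most $D$ nonzero components, and put $u=b-\hat\beta^o$.

Suppose first that $\|u\|_*\ge r$. Apply (5.11) to $ru/\|u\|_*$, noting that $\zeta\sqrt D=o(r)$. This gives
$$\ell(\hat\beta^o+ru/\|u\|_*)-\ell(\hat\beta^o)\le n_*\zeta\sqrt D\,r-\kappa n_*r^2\le-\kappa n_*r^2/2 .$$
By concavity, the last bound also holds for $\ell(b)-\ell(\hat\beta^o)$. The whole penalty at $\hat\beta^o$ is at most $aBsL^2=o(n_*r^2)$. Hence $Q(b)<Q(\hat\beta^o)$.

Suppose next that $\|u\|_*\le r$. Then $|\theta(u)|\le1/4$, and (5.14) shows that for $j\in S$,
$$|b_j|\le\beta_{\min}/4\quad\Longrightarrow\quad|v_j(u)|\ge|\beta_{0j}|/4 .\tag{5.15}$$
Off $S$ we have $v_j(u)=b_j$. So (5.11) gives
$$\begin{aligned}Q(b)-Q(\hat\beta^o)\le{}&\sum_{j\notin S}\{n_*\zeta|b_j|-\kappa n_*b_j^2-\nu p_\lambda(|b_j|)\}\\&+\sum_{j\in S}\{a\nu\lambda^21(|b_j|<a\lambda)-\kappa n_*v_j(u)^2\}-\kappa n_*\theta(u)^2 .\end{aligned}$$
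A term of the first sum is negative when $0<|b_j|\le\lambda$, by (2.2). It is negative when $|b_j|>\lambda$, because $\kappa\lambda>\zeta$. A term of the second sum with $|b_j|<a\lambda$ is at most $n_*\lambda^2(aB-\kappa A^2/16)<0$, by (5.15). All the remaining terms are nonpositive, and the total can vanish only if $u=0$. This proves (ii).

(iii) Let $w\in\mathbb R^S$ have $w_S=\sqrt{n_*}\,\mathcal I_{SS}^{-1}\alpha/(\alpha^T\mathcal I_{SS}^{-1}\alpha)^{1/2}$. Then $w^T\mathcal Iw=n_*$. By (5.13), the statistic equals $w^TU(\beta_0)/\sqrt{n_*}+o_P(1)$, and Lemma 5.2 gives its limit. By (5.8), the ratio $\alpha^T\hat I(\hat\beta^o)_{SS}^{-1}\alpha/\alpha^T\mathcal I_{SS}^{-1}\alpha$ tends to 1 in probability. □

PROOF OF THEOREM 3.3. For $g\ge0$ define
$$\mathcal M(g)=E\sum_k\sum_{i\ne l}q_{ki}q_{kl}\,g(x_i,x_l).$$
Then $n_*=\mathcal M(1)$ and $u^T\mathcal Iu=\frac12\mathcal M[\{u^T(x_1-x_2)\}^2]$. Replace the process counting all failures by its compensator, and substitute $H_0(t)=e^{-y}$. With $r_i=e^{\eta_i-y}$, this gives
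$$\mathcal M(g)=\int\mu(y)\,dy,\qquad\mu(y)=n(n-1)E\frac{g(x_1,x_2)Y_1Y_2r_1r_2}{r_1+r_2+\sum_{l\ge3}Y_lr_l}.\tag{5.16}$$
Here the subjects are independent, and for almost every $y$,
$$P(Y_i=1\mid x_i)=G(y\mid x_i)e^{-r_i},\qquad G(y\mid x)=P\{H_0(C)>e^{-y}\mid x\}.$$

(i) *Upper bounds.* We have $n_*\le n$ and $\mathcal I_{jj}\le E\sum_kx_{(k)j}^2\le Kn$. Next, drop the sum over $l\ge3$ in (5.16), use $G\le1$, and integrate over $y$. The result is
$$\mathcal M(g)\le n^2E\Big[g(x_1,x_2)\frac{e^{\eta_1-\eta_2}}{(1+e^{\eta_1-\eta_2})^2}\Big].$$
The fraction is the logistic density. Integrating over $\eta_2$ gives
$$n_*\le n^2\sup f,\qquad\mathcal I_{jj}\le2\mathcal M(x_{1j}^2)\le Kn^2\sup f.\tag{5.17}$$
So $n_*$ and $\mathcal I_{jj}$ are at most $Kn_0$.

*Lower bounds.* Let $F_y=(y-1/(2B),\,y)$. The values of $y$ for which $F_y$ lies in the interval of Condition IV fill an interval $\mathcal Y$, whose length is between $R/(2B)$ and $R/B$.

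For $y\in\mathcal Y$ we have $P(\eta\in F_y)\asymp1/R$. If $\eta_i\in F_y$, then $e^{-1}\le r_i\le1$ and $P(Y_i=1\mid x_i)\ge c$. Also $E(Y_lr_l)\le E(r_le^{-r_l})\le\sup f$. Jensen's inequality applied to the denominator in (5.16) gives
$$\mathcal M(g)\ge\frac{cn^2}{(1+n/R)R^2}\int_{\mathcal Y}E(g\mid\eta_1,\eta_2\in F_y)\,dy .$$
Hence $n_*\ge cn_0$ and $u^T\mathcal Iu\ge cn_0\rho(u)^2$, where $\rho$ is the seminorm defined by
$$\rho(u)^2=|\mathcal Y|^{-1}\int_{\mathcal Y}\operatorname{var}(u^Tx\mid\eta\in F_y)\,dy.$$

Write $u=\theta\beta_0+v$, this time with $v\perp\beta_0$. Conditioning on $\eta$ gives $\rho(u)^2\ge\|v\|^2/B$. The conditional density of $\eta$ on $F_y$ is bounded, so $\rho(\beta_0)\ge c$. Fubini's theorem gives $\rho(v)^2\le KE(v^Tx)^2\le K\|v\|^2$. Therefore
$$c|\theta|\le\rho(u)+\rho(v)\le K\rho(u).$$
So $\rho(u)^2\ge c(\theta^2+\|v\|^2)\ge c\|u\|_*^2$, which completes (i).

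(ii) Put $\sigma^2=\beta_0^T\Sigma\beta_0\asymp R^2$. Condition I is clear. For $v\perp\beta_0$,
$$\operatorname{var}(v^Tx\mid\eta)=\min_\theta(v-\theta\beta_0)^T\Sigma(v-\theta\beta_0)\ge c\|v\|^2.$$
Let $\epsilon,\epsilon_1,\epsilon_2$ be logarithms of independent standard exponential variables. The probability of an observed failure is at most
$$P\{H_0(C)\ge e^{-MR}\}+P(\eta-\epsilon>MR).$$
For a large constant $M$, the first term must be bounded away from zero. Thus Condition IV holds on a subinterval of $[MR,(M+1)R]$.

Now let $\sigma\to\infty$. Let $g$ be either 1 or $(\eta_1-\eta_2)^2$, regarded as a function of $\eta_1-\eta_2$. Put $\bar g=Eg(\epsilon_1-\epsilon_2)$, which equals 1 or $\pi^2/3$, respectively. We claim that
$$\mathcal M(g)=\bar g\int\frac{m^2}{1+m}\,dy+o(n_0).\tag{5.18}$$

Here $G(y\mid x)=G(y)$. Insert $1/z=\int_0^\infty\exp\{\omega-(e^\omega-1)z\}\,d\omega$ in (5.16). Using independence and the density $\exp(t-e^t)$ of $\epsilon$, we obtain
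$$\mu(y)=n(n-1)G(y)^2\int_0^\infty e^{-\omega}\{1-G(y)\Pi(y,\omega)\}^{n-2}\,\Gamma(y-\omega)\,d\omega,\tag{5.19}$$
where
$$\Pi(y,\omega)=P(y-\omega<\eta-\epsilon<y),\qquad\Gamma(z)=E\{g(\epsilon_1-\epsilon_2)f(z+\epsilon_1)f(z+\epsilon_2)\}.$$

Fix $M\ge1$ and let $\mathcal Y_M=\{y:|y|\le M\sigma,\ G(y)\ge1/M\}$. Recall that $f$ is the $N(0,\sigma^2)$ density. Uniformly for $y\in\mathcal Y_M$ and bounded $\omega$,
$$\Gamma(y-\omega)=\{\bar g+o(1)\}f(y)^2,\qquad\Pi(y,\omega)=\{1+o(1)\}\omega f(y).$$
For all $\omega$, we have $\Gamma\le K/\sigma^2$ and $\Pi(y,\omega)\ge c_M\min(\omega,\sigma)/\sigma$.

Substitute $\omega'=(1+n/\sigma)\omega$. For $\omega\le\sigma$, the factor $e^{-\omega}(1-G\Pi)^{n-2}$ is at most $e^{-c_M\omega'}$. For bounded $\omega'$, it differs from $e^{-\{1+m(y)\}\omega}$ by $o(1)$. Its integral over $\omega>\sigma$ is at most $e^{-c_Mn}$. Since $1+m(y)\asymp1+n/\sigma$ on $\mathcal Y_M$, it follows that uniformly on this set,
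$$\mu(y)=\{\bar g+o(1)\}\frac{m(y)^2}{1+m(y)} .$$

Off $\mathcal Y_M$ we use two bounds. First, (5.19) gives, with $\omega$ an independent standard exponential variable,
$$\mu(y)\le K(n^2/\sigma)\,G(y)\,E\{g(\epsilon_1-\epsilon_2)f(y-\omega+\epsilon_1)\}.$$
Second, the inequality $\sum_{i\ne l}q_iq_l\,g(\eta_i-\eta_l)\le4\sum_iq_i\{1+(\eta_i-y)^2\}$, applied inside the compensator, gives
$$\mu(y)\le4nG(y)\,E\{(1+\epsilon^2)f(y+\epsilon)\}.$$
Together they show that the integral of $\mu$ off $\mathcal Y_M$ is at most $Kn_0\{1/M+o(1)\}$. The same is true of $m^2/(1+m)\le\min(m,m^2)$. Letting $M\to\infty$ proves (5.18). Since $n_*\asymp n_0$, (3.5) follows.

Finally, if $v^T\Sigma\beta_0=0$, then $v^Tx$ is centered and independent of $(\eta,T,C)$. So for $u=\theta\beta_0+v$, (5.18) yields
$$u^T\mathcal Iu=n_*\big[v^T\Sigma v+\{\pi^2/6+o(1)\}\theta^2\big].$$
The inverse of this form on $\mathbb R^S$ is
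$$n_*^{-1}\big[\Sigma_{SS}^{-1}+\{6/\pi^2+o(1)-\sigma^{-2}\}\beta_{0S}\beta_{0S}^T\big],$$
which is (3.6). □

PROOF OF THEOREM 3.4. *Step 1: procedures based on ranks.* Let $P_\beta$ be the joint law of the covariates and the ranks of the failure times. Given the covariates, the ranking has probability $e^{\ell(\beta)}$, whatever $h_0$ is [Kalbfleisch and Prentice (1973)].

If $w\perp\beta$, then under $\beta$ the $w^Tx_i$ are independent $N(0,\|w\|^2)$ variables. They are independent of the $\beta^Tx_i$ and of the ranks. Jensen's inequality and (5.17) give
$$\begin{aligned}\mathrm{KL}(P_\beta\,\|\,P_{\beta+w})&=E\sum_k\log\sum_iq_{ki}e^{w^T(x_i-x_{(k)})}\\&\le E\sum_k(1-q_{k(k)})(e^{\|w\|^2}-1)\\&\le\min(n,n^2/\|\beta\|)(e^{\|w\|^2}-1).\end{aligned}$$

For (i), take $\beta=Re_1$ and $w=be_2$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$.

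For (ii), take $\beta=Re_1+be_j$ and $w=(b^2/R)e_1-be_j$. Then $w\perp\beta$ and $\|w\|^2\le2b^2$, while $\beta+w$ does not depend on $j$. By Fano's inequality, the average success probability is at most $(\max_j\mathrm{KL}+\log2)/\log(d-1)$. See Tsybakov (2009, Chapter 2) for these two inequalities. Both claims thus hold for procedures that use only the covariates and the ranks.

*Step 2: arbitrary procedures.* We reduce to ranks by Ramsey's theorem, a device used for decision trees by Moran, Snir and Manber (1985). The theorem says that any coloring of the $n$-subsets of the positive integers with finitely many colors is constant on the $n$-subsets of some infinite set.

For $\beta\in\Theta$, let $\psi_\beta(\mathbf x,\mathbf T)$ be the probability that the procedure returns the support of $\beta$. The joint law of $\mathbf x$ and the variables $\Lambda_i=H_0(T_i)$ has a density that does not depend on $h_0$. Fix $\varepsilon>0$. Divide $(0,Mh]$ into $M$ cells of length $h$. Take $h$ so small and $Mh$ so large that, for every $\beta\in\Theta$:

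* the $\Lambda_i$ occupy $n$ distinct cells with probability at least $1-\varepsilon$;
* redrawing each $\Lambda_i\le Mh$ uniformly within its cell changes the joint law by at most $\varepsilon$ in total variation.

Let $\mathcal O$ be the set of occupied cells and $\mathbf r$ the rank vector. For a set $\mathbf m$ of $n$ positive integers, define $\bar\psi_\beta(\mathbf x,\mathbf r,\mathbf m)$ as follows. Draw one time uniformly from each interval $(m,m+1)$, $m\in\mathbf m$, assign these times to the subjects according to $\mathbf r$, and average $\psi_\beta$.

Color $\mathbf m$ by the integer parts of the finitely many numbers
$$\varepsilon^{-1}E_\beta\{\bar\psi_\beta(\mathbf x,\mathbf r,\mathbf m)\mid\mathcal O=O\},$$
where $\beta$ ranges over $\Theta$ and $O$ over the sets of $n$ cells. Choose integers $m_1<\dots<m_M$ whose $n$-subsets all have one color, and fix one such subset $\mathbf m^*$.

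Let $h_0=h$ on each interval $(m_l,m_l+1)$, let $h_0=1$ beyond $m_M+1$, and let $h_0=0$ elsewhere. Then $H_0$ maps $(m_l,m_l+1)$ linearly onto the $l$th cell. Write $\mathbf m(O)=\{m_l:l\in O\}$. For every $\beta\in\Theta$,
$$\begin{aligned}E_{\beta,h_0}\psi_\beta&\le\sum_OP(\mathcal O=O)\,E_\beta\{\bar\psi_\beta(\mathbf x,\mathbf r,\mathbf m(O))\mid\mathcal O=O\}+2\varepsilon\\&\le E_\beta\bar\psi_\beta(\mathbf x,\mathbf r,\mathbf m^*)+3\varepsilon .\end{aligned}$$
The functions $\bar\psi_\beta(\cdot,\cdot,\mathbf m^*)$ describe a randomized procedure based on covariates and ranks. Apply Step 1 and let $\varepsilon\to0$. □

PROOF OF THEOREM 3.5. Keep the event and the constants from the proof of Theorem 3.2. For an index set $J$, put
$$\delta(J)=\|\beta_{0,S\setminus J}\|_1+|S\triangle J|^{1/2}.$$
Then $\delta(\varnothing)\le2\sqrt D$. Suppose that $\delta(J)\le2\sqrt D$. Let $b=\hat\beta^o+u$ be any point at which the criterion in (3.7) is at least its value at $\hat\beta^o$.

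We have $U_S(\hat\beta^o)=0$ and $\|U(\hat\beta^o)\|_\infty\le\nu\lambda/2$. Concavity therefore gives
$$0\le\ell(\hat\beta^o)+u^TU(\hat\beta^o)-\ell(b)\le\nu\lambda\{\|u_{S\triangle J}\|_1-\tfrac12\|u_{(S\cup J)^c}\|_1\}.\tag{5.20}$$
From $u=\theta(u)\beta_0+v(u)$ we get $\|u_{S\triangle J}\|_1\le\delta(J)\|u\|_*$. Hence $\|u_{S^c}\|_1\le6\sqrt D\|u\|_*$, and $u\in\mathcal C$. If $\|u\|_*\le r$, then (5.11) and (5.20) give
$$\|u\|_*\le(B/\kappa)\lambda\,\delta(J)=o(r).\tag{5.21}$$
The set of all such $b$ is closed and convex, and it contains $\hat\beta^o$. So (5.21) holds on the whole set, and a maximizer exists.

Let $b$ be a maximizer and $J'$ the updated set. If $j\in J'\setminus S$, then $|v_j(u)|=|b_j|>A\lambda/4$. If $j\in S\setminus J'$, then (5.15) gives $|v_j(u)|\ge|\beta_{0j}|/4\ge A\lambda/4$. Consequently,
$$|S\triangle J'|^{1/2}\le\frac{4\|u\|_*}{A\lambda}\le\frac{\delta(J)}4,\qquad\|\beta_{0,S\setminus J'}\|_1\le4|S\triangle J'|^{1/2}\|u\|_*\le\frac{\delta(J)}4 .$$
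Thus $\delta(J')\le\delta(J)/2$. After at most $2+\frac12\log_2D$ steps we have $\delta(J)<1$, which forces $J=S$. From the next step on, (5.21) gives $b=\hat\beta^o$. □
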